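\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vL}{\bm{\Lambda}}

\title{A DIRECT CONVERGENCE PROOF FOR SPIKING SPARSE RECOVERY
WITH NON-CONVEX PENALTIES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yu and Zheng introduced an adaptive spiking network for sparse
recovery, and stated that its firing rates converge to a critical point of a
non-convex objective. We give a short proof from one Lyapunov function and
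the \L ojasiewicz gradient inequality. It uses no auxiliary system, covers
all their penalties, and allows non-isolated critical points. Their formula
for the potential needs one correction: the leakage current must be evaluated
at the time of integration. For the formula as printed, we prove convergence
when the critical points are isolated, and show by an example that it fails
in general.
\end{abstract}

\section{Introduction}
Sparse recovery asks for a sparse vector $\va\in\mathbb{R}^N$ that explains a
stimulus $\vs\in\mathbb{R}^M$ through a dictionary $\bm\Phi$. In spiking
sparse recovery (SSR), the entries of $\va$ are the firing rates of
integrate-and-fire neurons. For the $\ell_1$ penalty, Tang, Lin and Davies
\cite{TLD} proved that the rates converge, assuming a unique minimizer and an
upper bound on inter-spike intervals. Chou, Chung and Lu \cite{CCL} obtained
convergence rates for convex problems in a related model.

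Zhang, Yu and Zheng \cite{ZYZ} reached non-convex penalties with an adaptive
leakage current, and called the resulting network A-SSR.\footnote{A journal
version appeared as \cite{ZYZE}. We have seen only its abstract, and all
comparisons are with \cite{ZYZ}.} Their Theorem~1 says that the average
currents converge and that the rates converge to a critical point. Their
argument builds a nonsmooth analog system, takes its convergence from
\cite{BRR}, and transfers this to the spiking network because the two sets of
equations differ by $O(1/t)$. Both steps are delicate. Tang \cite{Tang}
reports gaps in \cite{BRR}, and the $O(1/t)$ error is of the same order as the
velocity of the average currents.

In this note we work on the spiking network itself. We majorize the penalty
by its tangent at each past firing rate and average these majorants over
time. The gradient of the resulting objective is, up to $O(1/t)$, minus the
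potential divided by $t$. The firing rule therefore makes this objective
decrease, up to a summable error. Section~2 gives the proof, after correcting
one symbol in the definition of the potential. Section~3, which that proof
does not use, shows that the theorem is false without the correction and
proves what remains true.

The ingredients have precedents. Reading the potential as a gradient goes
back to \cite{BDM,TLD,CCL}. Tangent majorants underlie reweighted $\ell_1$
minimization \cite{CWB}, and running averages of them are used by Mairal
\cite{Mairal}. Niu \cite{Niu} studies a related continuous-time flow without
spikes. The finite-length argument is \L ojasiewicz's, and our last step is
the classical Tauberian argument for slowly oscillating functions.

\section{Adaptive Spiking Sparse Recovery}
Let $\bm\Phi$ have columns $\bm\phi_i$ of unit norm, let $\lambda>0$, and put
$\vb=\bm\Phi^T\vs$ and $\bm\Omega=\bm\Phi^T\bm\Phi$. The problem is
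\begin{equation}\label{opt}
\min_{\va\ge0}\ E(\va)=\frac12\|\vs-\bm\Phi\va\|^2+\lambda\sum_{i=1}^N g(a_i).
\end{equation}
A point $\va\ge0$ is \emph{critical} if $\partial_iE(\va)\ge0$ for all $i$,
with equality when $a_i>0$. We describe the network, recall the conditions on
$g$, and then prove convergence.

\subsection{The Dynamics of A-SSR}
Let $\sigma_i=\sum_k\delta(\cdot-t_{i,k})$ be the spike train of neuron $i$,
with all $t_{i,k}>0$, and let $n_i(t)$ count its spikes in $(0,t]$. Put
$\alpha(t)=e^{-t/\tau}/\tau$ for $t\ge0$ and $\alpha(t)=0$ for $t<0$. The
firing rate, leakage current and soma current are
\begin{equation}\label{mu}
a_i(t)=\frac{n_i(t)}t,\qquad
\Lambda_i(t)=\lambda g'(a_i(t)),\qquad
\mu_i(t)=b_i-\sum_{j\ne i}\Omega_{ij}(\alpha*\sigma_j)(t).
\end{equation}
The potential charges at rate $\mu_i-\Lambda_i$. When it reaches $1$, the
neuron fires and the potential returns to $0$. Thus
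\begin{equation}\label{nu}
\nu_i(t)=\int_0^t\bigl(\mu_i(r)-\Lambda_i(r)\bigr)\,dr-n_i(t).
\end{equation}
Equation (4) of \cite{ZYZ} prints $\Lambda_i(t)$ in place of $\Lambda_i(r)$,
and the argument there uses that form. It conflicts with the reset rule of
\cite{ZYZ}: by the mean value theorem, a spike would lower the potential by
$1+\lambda g''(\xi)<1$ for some $\xi>0$. This is the correction announced
above.

We assume two properties of the trajectory.
\begin{itemize}
\item[(A1)] Spikes of the same neuron are at least $t^{ref}>0$ apart.
\item[(A2)] The quantity \eqref{nu} satisfies $\nu_i\le1$ at all times, and
$\nu_i\ge0$ just after each spike of neuron $i$.
\end{itemize}
Lemmas 3 and 4 of \cite{ZYZ} use the same properties, the second in the
stronger form $0\le\nu_i\le1$ at all times. They are all that is taken there
from the refractory period and the floor on the potential (see Section~3).
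The firing rule above gives (A2). It also gives (A1) when all
$\Omega_{ij}\ge0$, as in \cite{TLD}, since then $\dot\nu_i\le b_i$. Any
constants may replace $0$ and $1$ in (A2). Other initial potentials or
currents change \eqref{nu} by a bounded amount, so they are covered too.

\subsection{Rules for the Penalty $g(\cdot)$}\label{rules}
The conditions are those of \cite{ZYZ}.
\begin{enumerate}
\item $g\ge0$, and $g$ is subanalytic on $[0,\infty)$.
\item $g'$ is continuous and $g'\ge0$ on $[0,\infty)$.
\item $g''$ exists and $-1/\lambda<g''<0$ on $(0,\infty)$.
\end{enumerate}
Hence $h=\lambda g'$ is bounded, strictly decreasing and $1$-Lipschitz. Since
$0<-h'<1$, for all $x,y\ge0$ we have
\begin{equation}\label{tangent}
\begin{aligned}
\lambda\bigl[g(y)+g'(y)(x-y)-g(x)\bigr]
&=\int_y^x\bigl(h(y)-h(z)\bigr)\,dz\\
&\ge\int_y^x\bigl(h(y)-h(z)\bigr)\bigl(-h'(z)\bigr)\,dz
=\tfrac12\bigl(h(y)-h(x)\bigr)^2 .
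\end{aligned}
\end{equation}

Rule 1 enters through the only result that we quote, the \L ojasiewicz
inequality \cite[Theorem 3.1]{BDL}: \emph{if $f:\mathbb{R}^N\to\mathbb{R}$ is
$C^1$ and subanalytic, then each point $\vy_0$ has a neighborhood on which
$|f-f(\vy_0)|^\theta\le C\|\nabla f\|$, for some $C$ and some
$\theta\in[\frac12,1)$.} Apply it to $f(\vy)=E(y_1^2,\dots,y_N^2)$, covering
the part of $\{f=\ell\}$ in a closed ball by finitely many such neighborhoods.
For each $\ell\in\mathbb{R}$ and each bounded $B\subset[0,\infty)^N$, this
gives $C,\eta>0$ and $\theta\in[\frac12,1)$ such that
\begin{equation}\label{loj}
|E(\vx)-\ell|^{2\theta}\le C\sum_i x_i\bigl(\partial_iE(\vx)\bigr)^2
\qquad\text{if }\vx\in B\text{ and }|E(\vx)-\ell|<\eta .
\end{equation}

\subsection{Convergence of A-SSR}
\begin{theorem}\label{main}
Let $g$ obey the rules of Section~\ref{rules}. Along every trajectory of
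\eqref{mu}--\eqref{nu} satisfying (A1) and (A2), the firing rate $\va(t)$ and
the average soma current $\vu(t)=\frac1t\int_0^t\bm\mu(r)\,dr$ converge as
$t\to\infty$. The limit of $\va(t)$ is a critical point of \eqref{opt}.
\end{theorem}

Lemma~\ref{kkt} turns the firing rule into approximate optimality
conditions, and Lemma~\ref{conv} deduces that the average leakage converges.
Throughout, $t\ge1$, and $C$ denotes positive constants independent of $t$.
Define
\[
\vw(t)=\frac1t\int_0^t\vL(r)\,dr,\qquad
\vp(t)=\bm\Omega\va(t)-\vb+\vw(t).
\]
By (A1), the vectors $\va$ and $\vp$ are bounded, and for every
$\varepsilon>0$,
\begin{equation}\label{slow}
\|\va(r)-\va(t)\|\le C(\varepsilon+1/t)
\qquad\text{for }t\le r\le(1+\varepsilon)t,
\end{equation}
with $C$ independent of $\varepsilon$.

\begin{lemma}\label{kkt}
We have $\vu=\vb-(\bm\Omega-I)\va+O(1/t)$. Moreover, $p_i\ge-C/t$ at all
times, and $p_i\le C/t$ at the spike times of neuron $i$.
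\end{lemma}
\begin{proof}
By (A1), $\alpha*\sigma_j$ is bounded by a geometric series. Hence
$\int_0^t\alpha*\sigma_j=n_j(t)-\tau(\alpha*\sigma_j)(t)=n_j(t)+O(1)$, which
is the first claim. Now \eqref{nu} reads
$\bm\nu/t=\vu-\vw-\va=-\vp+O(1/t)$, and (A2) gives the rest.
\end{proof}

\begin{lemma}\label{conv}
The average leakage $\vw(t)$ converges.
\end{lemma}
\begin{proof}
Define the tangent majorant of $E$ at time $r$, and its time average, by
\[
T_r(\vx)=\frac12\|\vs-\bm\Phi\vx\|^2
+\lambda\sum_i\bigl[g(a_i(r))+g'(a_i(r))(x_i-a_i(r))\bigr],
\qquad F_t=\frac1t\int_0^tT_r\,dr .
\]
Then $F_t$ is convex, $\nabla F_t(\va(t))=\vp(t)$, and
$T_t(\va(t))=E(\va(t))$. Put $G(t)=F_t(\va(t))$. Averaging \eqref{tangent}
over $r$ and using Jensen's inequality gives
\begin{equation}\label{gap}
G-E(\va)\ge\tfrac12\|\vw-\vL\|^2 .
\end{equation}
We measure the decrease of $G$ by the bounded positive quantity
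\[
R=\sum_ia_i|p_i|+\bigl(G-E(\va)\bigr)+\frac1t .
\]

\emph{Descent.} Between spikes, $t\dot\va=-\va$ and
$t\,\partial_tF_t=T_t-F_t$. Since $p_i\ge-C/t$,
\[
t\dot G=-\va^T\vp-\bigl(G-E(\va)\bigr)\le-R+C/t .
\]
At a spike time $t$, the rate of each firing neuron rises by $1/t$, while
$F_t$ does not jump. By convexity and Lemma~\ref{kkt},
\[
G(t)-G(t^-)\le\vp(t)^T\bigl(\va(t)-\va(t^-)\bigr)\le C/t^2 .
\]
Let $t_1<t_2<\cdots$ be all the spike times of the network. With $C$ as in
these two bounds, set
\[
V(t)=G(t)+\frac Ct+\sum_{t_k>t}\frac C{t_k^2}.
\]
By (A1), $V=G+O(1/t)$. By construction, $V$ never jumps upward, and
$t\dot V\le-R$ between spikes. Since $V\ge E(\va)\ge0$, it decreases strictly
to a limit $\ell$.

\emph{Finite length.} We have $\nabla E(\va)=\vp+\vL-\vw$, with $\va$ and
$\vp$ bounded. So \eqref{gap} gives
$\sum_ia_i(\partial_iE(\va))^2\le CR$. Also $E(\va)-\ell\le V-\ell\to0$. For
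large $t$, therefore, either $E(\va)\le\ell$ or \eqref{loj} applies, and in
both cases $E(\va)-\ell\le CR^{1/(2\theta)}$. As $R$ is bounded and
$2\theta\ge1$,
\[
V-\ell\le E(\va)-\ell+CR\le CR^{1/(2\theta)} .
\]
Between spikes $t\dot\vw=\vL-\vw$, so by \eqref{gap} again,
\[
\|\dot\vw\|\le\frac{\sqrt{2R}}t\le\frac{CR}{t(V-\ell)^\theta}
\le-\frac C{1-\theta}\,\frac d{dt}(V-\ell)^{1-\theta}.
\]
The function $(V-\ell)^{1-\theta}$ is positive and decreasing, so
$\int^\infty\|\dot\vw\|\,dt<\infty$. Since $\vw$ is continuous and piecewise
$C^1$, it converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\vw^*=\lim\vw$ and fix $\varepsilon>0$. The mean of $\vL$ over
$[t,(1+\varepsilon)t]$ is
\[
\frac{(1+\varepsilon)\,\vw((1+\varepsilon)t)-\vw(t)}\varepsilon,
\]
which tends to $\vw^*$. By \eqref{slow}, it differs from $\vL(t)$ by at most
$C(\varepsilon+1/t)$. As $\varepsilon$ is arbitrary, $\vL(t)\to\vw^*$. Since
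$\va$ is bounded and $g'$ is continuous and injective, $\va(t)$ converges to
some $\va^*$. Consequently $\vp(t)\to\nabla E(\va^*)$.

By Lemma~\ref{kkt}, $\vu(t)\to\vb-(\bm\Omega-I)\va^*$ and
$\nabla E(\va^*)\ge0$. If $a_i^*>0$, then neuron $i$ fires at arbitrarily
large times, and $p_i\le C/t$ at those times. Hence $\partial_iE(\va^*)=0$.
\end{proof}

\section{Limits of the Theorem}
We now explain why the model was stated as in Section~2.1.

First, the verbal description in \cite{ZYZ} holds the potential at $0$ during
the refractory period, and raises it to $0$ whenever it turns negative.
Neither operation appears in the formula for the potential or in the
computations based on it. If either is imposed so that the charge lost or
added accumulates, the conclusion fails. For the refractory period, take one
neuron with $b>1/t^{ref}+\lambda g'(0)$. Every critical point then exceeds
the largest possible limiting rate $1/t^{ref}$. For the floor, take two equal
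atoms with $b_i=10$, $\lambda g'\le1$ and $\tau=10^{-3}$. The neurons fire
together, at least $1/10$ apart, and the inhibition is below $1$ from time
$1/100$ after each spike. They therefore fire again within
$1/100+1/8<1/7$. Both rates eventually exceed $7$, whereas critical points
satisfy $a_1+a_2\le10$.

Second, consider the potential as printed in \cite{ZYZ},
\begin{equation}\label{printed}
\nu_i(t)=\int_0^t\mu_i(r)\,dr-t\Lambda_i(t)-n_i(t).
\end{equation}
The descent argument still applies to it.

\begin{proposition}\label{isolated}
Replace \eqref{nu} by \eqref{printed} in the hypotheses of
Theorem~\ref{main}. Then every limit point of $\va(t)$ is critical. If the
critical points are isolated, $\va(t)$ and $\vu(t)$ converge.
\end{proposition}
\begin{proof}
Lemma~\ref{kkt} holds with $\vL$ in place of $\vw$, so that
$\vp=\nabla E(\va)$. The descent step holds with $F_t=E$, the Lipschitz
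continuity of $\nabla E$ replacing convexity. Thus
$\int_1^\infty\psi(\va(t))\,dt/t<\infty$, where
$\psi(\vx)=\sum_ix_i|\partial_iE(\vx)|$. If $\psi$ were positive at a limit
point, \eqref{slow} would bound $\psi(\va)$ away from $0$ on infinitely many
disjoint intervals $[t,(1+\varepsilon)t]$ with $\varepsilon$ fixed, and the
integral would diverge. So limit points satisfy $\psi=0$ and $\nabla E\ge0$.
They form a connected set, because $\va$ is bounded and its jumps tend
to $0$. This and Lemma~\ref{kkt} give the last claim.
\end{proof}

The extra hypothesis cannot be dropped. In the example below, two populations
excite each other in turn, as in the ``ping-pong'' effect of balanced
networks \cite{BMD}. Two others switch this exchange on and off.

\begin{proposition}
There are $\bm\Phi$, $\vs$ and a penalty obeying rules 1--3 for which the
network \eqref{mu}, \eqref{printed}, with each neuron firing when its
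potential reaches $1$, satisfies (A1) and (A2) but $\va(t)$ has no limit.
\end{proposition}
\begin{proof}
Take $\lambda=\tau=1$ and $g(0)=0$. Let $g'(z)=65-z/2$ for $z\le128$, and
$g'(z)=16/(z-124)^2$ for $z\ge128$. This obeys the rules. Put
\[
K=\begin{pmatrix}5&-5&-2&2\\-5&5&3&-3\\-2&3&100&0\\2&-3&0&100\end{pmatrix},
\qquad W=K-\tfrac12I,\qquad
\bm\beta=\bigl(0,0,\tfrac1{10},-\tfrac15\bigr)^T .
\]
The matrix $I+W$ is positive definite, because
\[
\mathbf z^TK\mathbf z\ge2(z_3-z_4)(3z_2-2z_1)+50(z_3-z_4)^2
\ge-\tfrac{13}{50}\|\mathbf z\|^2 .
\]
Form four groups of $101$ neurons. Give $\bm\Omega$ unit diagonal, entries
$W_{jj}/100$ between distinct neurons of group $j$, and entries $W_{jl}/101$
between groups $j\ne l$. Its eigenvalues are those of $I+W$ and the numbers
$1-W_{jj}/100$, all positive. Let $\bm\Phi=\bm\Omega^{1/2}$, and choose $\vs$
so that $b_i=65+\beta_j$ on group $j$.

By symmetry the neurons of a group fire together, so we index by groups. Let
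$x_j=\alpha*\sigma_j$. While all rates are at most $128$, \eqref{printed}
reads $\bm\nu=\bm\beta t-K\vn+W\vx$. A spike of group $j$ thus lowers $\nu_j$
to $1/2$ and leaves the other potentials unchanged. Between spikes,
\[
\dot{\bm\nu}=\vy-\bm\nu,\qquad\text{where }
\vy=\bm\beta(t+1)-K\vn=\bm\nu+\bm\beta-W\vx .
\]
So group $j$ can fire only if $y_j\ge1$ just before. With $d=n_1-n_2$ and
$m=n_3-n_4$,
\begin{align*}
y_1&=2m-5d,& y_3&=\tfrac{t+1}{10}+2d-n_2-100n_3,\\
y_2&=5d-3m,& y_4&=-\tfrac{t+1}5-2d+n_2-100n_4 .
\end{align*}

As long as $m\in\{0,1\}$, groups 1 and 2 can only fire alternately, so
$d\in\{0,1\}$. Then $|y_1|,|y_2|\le5$ and $\nu_1,\nu_2\in[-5,1]$. Each of
these two groups has its spikes at least $1/20$ apart, whence
$x_1,x_2\le21$. For $j=3,4$ it follows that $y_j\le64-99x_j$, and in
particular $y_j\le-35$ just after group $j$ fires. As all $y_j\le64$, a
potential needs time at least $1/128$ to rise from $1/2$ to $1$. This gives
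(A1) and keeps all rates at most $128$.

Consider a phase with $m=1$, begun by a spike of group 3. Whichever of groups
1 and 2 is next to fire has $y_j=2$, and fires within time $\log7<2$. So after
time $T$ in the phase, $n_2$ has gained at least $T/4-1$. Hence $y_3$ has
gained at most $3$, and group 3 cannot fire again. Meanwhile $y_4$ has gained
at least $T/20-3$. Since $y_4\le64$, the phase must end, with a spike of
group 4.

In a phase with $m=0$, group 1 is silent and group 2 fires at most once. If
the phase began with a spike of group 4, then $y_4\le-35+3$ throughout. In
the initial phase, $y_4=-(t+1)/5$. In both cases group 4 cannot fire, while
$y_3$ gains at least $T/10-3$ in time $T$. So the phase ends with a spike of
group 3.

Therefore $m\in\{0,1\}$ forever, and groups 3 and 4 both fire at arbitrarily
large times. Just before group 3 fires, $y_3\ge1$ gives
$n_2\le(t+1)/10+1$. Just before group 4 fires, $y_4\ge1$ gives
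$n_2\ge(t+1)/5$. Thus $\liminf a_2\le1/10$ and $\limsup a_2\ge1/5$.
\end{proof}

\section{Conclusion}
A neuron that integrates its adaptive leakage stores the time average of the
slopes of the penalty. The corresponding average of tangent majorants is a
Lyapunov function for the spiking network, and it yields convergence to a
single critical point for every admissible penalty. With the potential as
printed in \cite{ZYZ}, the rates still approach the critical set, but they may
move along it forever.

\end{document}
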